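\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\overline F}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Scaling Law for the Bayesian Free Energy of Deep ReLU Neural Networks at Every Width and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian free energy of a deep ReLU network behaves very differently in two limits. If the width $H$ is fixed and the truth is realizable, its excess over the entropy term is $O(\log n)$ in the sample size $n$. If the width is infinite, the excess is a power of $n$. Neither limit tells us what a given finite network pays for being overparametrized.

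In this paper, we determine the order of the free energy uniformly in $H$ and $n$, for fixed depth, fixed input dimension $d\ge2$, and the standard Gaussian prior. For every data-generating function the excess is at least of order $\min\{H,n^{d/(d+3)}\}+\log n$, and for realizable functions this is its exact order. For H\"older functions of smoothness $s\ge3/2$ and sufficient depth, the worst-case excess per sample is, up to logarithmic factors,
\[
H^{-4s/d}+n^{-2s/(2s+d)}+\min\{H/n,\;n^{-3/(d+3)}\}.
\]
Thus for $s>3/2$ a deep network stays optimal until its number of parameters reaches the square of the number it needs, and no further.
\end{abstract}

\section{Introduction}

Deep neural networks are usually built much larger than their tasks require, and they still predict well. Their error is described empirically by a sum of two power laws, one in the number of parameters and one in the sample size \cite{Hoffmann}. Classical statistics suggests a further term, proportional to the number of parameters, which would rule out such large models. It is a basic problem to find what replaces this term.

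In Bayesian learning the problem concerns the free energy $F_n$, the minus log marginal likelihood. If $S$ is the entropy of the noise and $G_i$ is the generalization error after $i$ observations, then
\[
\FF_n:=\EE[F_n]-nS=\sum_{i=0}^{n-1}\EE[G_i].
\]
Neural networks are singular models, so $\FF_n$ can be far smaller than a parameter count suggests \cite{Watanabe2009,Wei}. For a deep ReLU network that contains the data-generating network, Nagayasu and Watanabe \cite{NW} proved
\begin{equation}\label{eq:NW}
\FF_n\le\lambda_{ReLU}\log n+C.
\end{equation}
For bounded inputs, $2\lambda_{ReLU}$ is the number of parameters of the data-generating network. See \cite{WangYang} for a PAC-Bayes version and \cite{Watanabe2026} for learning coefficients of wide networks. However, $C$ depends on the learning machine, so \eqref{eq:NW} does not compare machines of different sizes at a given $n$. The unrealizable case is discussed in \cite{NW}, but no rate is derived.

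At the other extreme, an infinitely wide network is a Gaussian process \cite{Neal,Matthews}. On a $d$-dimensional sphere its eigenvalues decay like $j^{-(d+3)/d}$ \cite{Bach,BB}, which leads to a free energy of order $n^{d/(d+3)}$ \cite{Jin}. Finite widths have been studied when the input dimension grows with $n$ \cite{LS,Pacelli,Camilli}, and in the mean-field scaling \cite{VH}. In Bayesian nonparametrics, nearly optimal upper bounds are known for sparse priors \cite{PR}, heavy-tailed priors \cite{CE}, and networks whose size is tuned or random \cite{KK,NWA}. We know of no matching bounds that hold jointly in the width and the sample size for a deep ReLU network with the standard prior.

In this paper, we prove such bounds. In realizable cases,
\[
\FF_n\asymp\min\{H,n^{d/(d+3)}\}+\log n .
\]
The cost of overparametrization is therefore proportional to the number of units, rather than the number of weights, until it saturates at the Gaussian process value. If the data-generating function is $s$-H\"older with $s\ge3/2$ and depends on $r\ge2$ unknown directions, then for a sufficiently deep network with $P$ parameters the worst case is
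\[
\FF_n/n\approx P^{-2s/r}+n^{-2s/(2s+r)}+\min\{H/n,\;n^{-3/(d+3)}\}
\]
up to logarithmic factors. This identifies the widths at which Bayesian learning is optimal.

The proof has three main parts. A second difference in the bias isolates the kink of a ReLU unit and gives a lower bound valid for every target. Volume sampling carries the approximation power of an infinite layer through all finite layers, losing only constant factors. A construction with controlled weight norms shows that the Gaussian prior puts enough mass on accurate narrow subnetworks.

Section 2 fixes the framework, and Section 3 describes the network and states the main theorem. Section 4 contains the lemmas, from which Section 5 derives the theorem. Sections 6 and 7 give a discussion and the conclusion.

\section{Framework of Bayesian Learning}

Fix $d\ge2$. Let $q$ be a probability density on $[0,1]^d$ that is bounded above and away from zero, and let $\|\cdot\|$ be the norm of $L^2(q)$. The sample consists of independent pairs $(X_i,Y_i)$, $i\le n$, with $X_i\sim q$ and $Y_i\mid X_i\sim N(f(X_i),1)$. We call $f\in L^2(q)$ the data-generating function.

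The statistical model $p(y|x,\theta)$ is the density of $N(f_\theta(x),1)$. Writing $\EE_\theta$ for the average over the prior, we set
\[
Z_n=\EE_\theta\prod_{i=1}^np(Y_i|X_i,\theta),\qquad F_n=-\log Z_n,\qquad S=\tfrac12\log(2\pi e).
\]
The generalization error $G_n$ is the Kullback--Leibler divergence from the true conditional distribution to the predictive distribution, averaged over a new input. The predictive density is $Z_{n+1}/Z_n$, so
\begin{equation}\label{eq:KL}
\FF_n=\sum_{i=0}^{n-1}\EE[G_i]=\EE\,D_{\rm KL}\bigl(N(f(X^n),I)\,\big\|\,p(\cdot|X^n)\bigr),
\end{equation}
where $p(\cdot|X^n)$ is the law of $Y^n$ given $X^n$ when $\theta$ is drawn from the prior.

Table \ref{tab} defines three quantities for a positive trace-class operator $K$ and $t>0$. We have $N_t\le D_t$. If $K=\EE[\psi\otimes\psi]$ for a random function $\psi$, then
\begin{equation}\label{eq:ridge}
A_t(K,f)=\min_\alpha\bigl\{\EE\alpha^2+t\|\EE[\alpha\psi]-f\|^2\bigr\},
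\end{equation}
where $\alpha$ ranges over real random variables. If $K\succeq cK'$ with $0<c\le1$, then $A_t(K,f)\le A_t(K',f)/c$. For a vector-valued function $\phi$ we put $K_\phi=\sum_j\phi_j\otimes\phi_j$.

\begin{table}[h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{cll}
\hline
Symbol & Definition & Meaning\\
\hline
$\FF_n$ & $\EE[F_n]-nS$ & excess free energy\\
$D_t(K)$ & $\log\det(I+tK)$ & variance cost\\
$A_t(K,f)$ & $t\langle f,(I+tK)^{-1}f\rangle$ & approximation cost\\
$N_t(K)$ & $\tr\,tK(I+tK)^{-1}$ & effective dimension\\
\hline
\end{tabular}
\end{table}

\section{Deep ReLU Neural Network}

\subsection{The network and its prior}

Let $\sigma(t)=\max(t,0)$. The network has $L\ge1$ hidden layers of width $H$:
\[
\phi^{(0)}(x)=x,\qquad h^{(\ell)}=w^{(\ell)}\phi^{(\ell-1)}+b^{(\ell)},\qquad \phi^{(\ell)}=\sqrt{2/H}\,\sigma(h^{(\ell)}).
\]
Its output is the scalar $f_\theta=h^{(L+1)}$. Under the prior, all entries of all $w^{(\ell)}$ and $b^{(\ell)}$ are independent $N(0,1)$. This is the usual prior, with variance $2/H$ for the weights that leave a hidden layer. The number of parameters $P$ is of order $H$ if $L=1$ and of order $H^2$ if $L\ge2$.

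\subsection{Data-generating functions}

We call $f$ \emph{realizable with width $H^*$} if it is computed by a ReLU network with at most $L$ hidden layers, each of width at most $H^*$.

For $2\le r\le d$, let $\mathcal C(s,r)$ be the set of functions $f(x)=f_0(Ux)$, where $U\in\RR^{r\times d}$ has orthonormal rows and $\|f_0\|_{C^s(\RR^r)}\le1$. This norm bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constants, of exponent $s+1-\lceil s\rceil$, of the highest ones. The case $r=d$ gives the ordinary H\"older class.

The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ may depend on $d,L,q,s,r$, and on $f$ when $f$ is assumed realizable. They never depend on $n$ or $H$.

We call a function \emph{$s$-smooth} if it is the restriction of some $g$ on the whole Euclidean space with $\int g^2\lesssim1$ and
\begin{equation}\label{eq:smooth}
\int_{|\xi|>\kappa}|\hat g(\xi)|^2d\xi\lesssim\kappa^{-2s}\qquad(\kappa\ge1).
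\end{equation}
For \eqref{eq:smooth} it suffices that finite differences of some fixed order with step $v$, $|v|\le1$, have $L^2$ norm $O(|v|^s)$. To see this, apply Plancherel's theorem and average over $|v|\le1/\kappa$. Multiplying by a smooth cutoff, we find that functions bounded in $C^s$ are $s$-smooth on a cube. For a ReLU network times a cutoff, the second difference is $O(|v|)$ within distance $2|v|$ of finitely many hyperplanes and $O(|v|^2)$ elsewhere. Hence realizable functions are $3/2$-smooth, as are all members of $\mathcal C(s,r)$ with $s\ge3/2$.

\subsection{Main Theorem}

\begin{theorem}[Main Theorem]\label{main}
Let $n\ge2$ and $H\ge1$, and put $\Omega=\min\{H,\,n^{d/(d+3)}\}$.
\begin{enumerate}
\item[(1)] For every $f\in L^2(q)$, we have $\FF_n\gtrsim\Omega+\log n$, with a constant independent of $f$.
\item[(2)] If $f$ is realizable with width $H^*$ and $H\ge H^*+2$, then $\FF_n\asymp\Omega+\log n$.
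\item[(3)] Let $s\ge3/2$ and $2\le r\le d$. There is a depth $L_0(s,r)$ such that for $L\ge L_0(s,r)$,
\[
\frac{n}{(P\log^2n)^{2s/r}}+n^{\frac r{2s+r}}+\Omega
\;\lesssim\;\sup_{f\in\mathcal C(s,r)}\FF_n\;\lesssim\;
\frac n{P^{2s/r}}+n^{\frac r{2s+r}}(\log n)^{\frac{2s}{2s+r}}+\Omega .
\]
The same bounds hold for $L=1$ if $s<(r+3)/2$.
\end{enumerate}
\end{theorem}

The proof also gives a statement about the posterior at a single sample size. It applies even when $f$ is one ReLU unit.

\begin{corollary}\label{cor}
Let $f$ be $3/2$-smooth. There are $c,C>0$ such that, whenever $H\ge Cn^{d/(d+3)}$, the expected posterior probability of $\{\|f_\theta-f\|^2\ge cn^{-3/(d+3)}\}$ is at least $1/2$.
\end{corollary}

\section{Lemmas}

We use two standard facts about Gaussian variables; see \cite{Vershynin}.
\begin{itemize}
\item[(G1)] An $m\times m'$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt{m'}+u$, except with probability $e^{-u^2/2}$.
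\item[(G2)] Let $\phi$ be a $\Lambda$-Lipschitz map from a cube of side $a$ in $\RR^d$ into a Euclidean space of any dimension, and let $w$ be standard Gaussian. The oscillation of $w\cdot\phi$ on the cube has third moment at most $C_d(\Lambda a)^3$.
\end{itemize}
The first lemma is Lemma 4.1 of \cite{NW}, written for our model.

\begin{lemma}\label{mass}
$\FF_n\le-\log\EE_\theta\exp(-\frac n2\|f_\theta-f\|^2)$.
\end{lemma}
\begin{proof}
For any distribution $\pi$ of $\theta$, Jensen's inequality gives
\[
\FF_n\le D_{\rm KL}(\pi\|\text{prior})+\frac n2\int\|f_\theta-f\|^2d\pi.
\]
Take $\pi$ proportional to $\exp(-\frac n2\|f_\theta-f\|^2)$ times the prior.
\end{proof}

The next three lemmas serve the lower bound.

\begin{lemma}\label{bilip}
For large $H$, except with probability $e^{-cH}$, the map $\phi=\phi^{(L-1)}$ is $C$-Lipschitz, satisfies $|\phi|\le C$ on $[0,1]^d$, and satisfies $|\phi(x)-\phi(x')|\ge c|x-x'|$ whenever $|x-x'|\ge1/H$.
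\end{lemma}
\begin{proof}
The upper bounds follow from (G1). Fix $x,x'$ and condition on a layer in which their images are at distance $\Delta$. The inputs $h,h'$ of a unit of the next layer satisfy $\PP(|h-h'|\ge\Delta/2)\ge1/2$. In the identity
\[
h-h'=[\sigma(h)-\sigma(h')]-[\sigma(-h)-\sigma(-h')]
\]
the two brackets have the same law. Hence $\PP(|\sigma(h)-\sigma(h')|\ge\Delta/4)\ge1/4$. Except with probability $e^{-H/32}$, this happens for at least $H/8$ units, and then the new distance is at least $\Delta/8$. Take a union bound over the layers and over all pairs in a grid of mesh $H^{-2}$. The Lipschitz bound extends the result to all $|x-x'|\ge1/H$.
\end{proof}

Let $\beta$ be a large constant and $m$ a positive integer. Put
\[
M=m^d,\qquad \varepsilon=\frac1{\beta m},\qquad Q_i=\frac im+\Bigl[0,\frac\varepsilon\beta\Bigr]^d\quad(i\in\{0,\dots,m-1\}^d).
\]
Let $\mu_i$ be any probability measure on $Q_i$ that does not depend on $\theta$. For a function $g$, write $\mu(g)=(\int g\,d\mu_i)_i\in\RR^M$. The first step below adapts the Fourier method used for interpolation matrices in \cite{NarWard}.

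\begin{lemma}\label{unit}
There are constants $\beta$ and $c_1\in(0,1)$ with the following property. Let $m\le H/2$, let $\phi$ satisfy the conclusions of Lemma \ref{bilip}, and let $z=\mu(\sigma(w\cdot\phi+b))$ with $(w,b)$ standard Gaussian. If $0\preceq R\preceq I$ and $\tr R\ge e^{-4}M$, then
\[
\PP(z^\top Rz\ge c_1m^{-3}M)\ge c_1.
\]
\end{lemma}
\begin{proof}
Put $g=w\cdot\phi$ and $\Lambda(u)=\max(\varepsilon-|u|,0)$. Regard $z$ as a function of $b$ and set
\[
y=z(b+\varepsilon)-2z(b)+z(b-\varepsilon)=\mu(\Lambda(g+b)).
\]
For $x\in Q_i$, $x'\in Q_j$ and $i\ne j$, we have $|\phi(x)-\phi(x')|\gtrsim|i-j|/m$.

\emph{Step 1: second moment.} In this step the implicit constants do not depend on $\beta$. Let $\gamma$ be the $N(0,1)$ density. Plancherel's theorem in $b$ gives $\EE(a\cdot y)^2=\frac1{2\pi}\int\EE|a\cdot V(\xi)|^2d\xi$ for $a\in\RR^M$, where
\[
V_i(\xi)=\iint\Lambda(u)\sqrt{\gamma(u-g(x))}\,e^{-\mathrm i\xi(u-g(x))}\,du\,\mu_i(dx).
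\]
Let $1/(4\varepsilon)\le\xi\le1/(2\varepsilon)$. By (G2), for large $\beta$, with probability at least $1/2$ we have $|g|\le C$ on $Q_i$ and the oscillation of $g$ on $Q_i$ is at most $\varepsilon$. Then all phases in $V_i$ lie within one radian of a common value. Since $\int\Lambda=\varepsilon^2$, we get $\EE|V_i|^2\gtrsim\varepsilon^4$.

Now let $i\ne j$, and let $\Sigma$ be the covariance of $(g(x),g(x'))$, which is bounded. Multiply the law of this pair by $\sqrt{\gamma(u-g(x))\gamma(u'-g(x'))}$. The result is a Gaussian measure of mass at most one, with covariance $\Sigma(I+\Sigma/2)^{-1}\succeq c\Sigma$. Its Fourier transform at $(\xi,-\xi)$ has modulus at most $\exp(-c\xi^2|\phi(x)-\phi(x')|^2)$. Hence
\[
|\EE V_i\overline{V_j}|\le\varepsilon^4\exp(-c\beta^2|i-j|^2).
\]
For large $\beta$, the off-diagonal entries in a row sum to at most half the diagonal entry. So $\EE|a\cdot V|^2\gtrsim\varepsilon^4|a|^2$. Integrating over $\xi$ gives $\EE yy^\top\succeq c\varepsilon^3I$. We now fix $\beta$.

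\emph{Step 2: fourth moment.} We have $|y|^2\le\varepsilon^2\sum_i\mu_i(|g+b|\le\varepsilon)$. For $x\in Q_i$ and $x'\in Q_j$, integration over $b$ gives
\[
\PP(|g(x)+b|\le\varepsilon,\ |g(x')+b|\le\varepsilon)\le\varepsilon\,\PP(|g(x)-g(x')|\le2\varepsilon)\lesssim\frac\varepsilon{1+|i-j|}.
\]
Since $d\ge2$, we have $\sum_j(1+|i-j|)^{-1}\lesssim m^{d-1}$. Thus $\EE|y|^4\lesssim m^{-6}M^2$.

\emph{Step 3.} We have $\EE y^\top Ry\gtrsim m^{-3}M$ and $y^\top Ry\le|y|^2$. The Paley--Zygmund inequality gives $\PP(y^\top Ry\ge cm^{-3}M)\ge c$. By the triangle inequality, the same holds, with a smaller $c$, for one of $z(b)$, $z(b+\varepsilon)$, $z(b-\varepsilon)$. By the Cauchy--Schwarz inequality, an event of probability $p$ under the bias law $N(\pm\varepsilon,1)$ has probability at least $e^{-\varepsilon^2}p^2$ under $N(0,1)$. This proves the lemma.
\end{proof}

\begin{lemma}\label{det}
There are an integer $\lambda$ and $c_2>0$ such that, if $M\le c_2H$, $t=\lambda m^3$ and $z_j=\mu(\sigma(h_j^{(L)}))$, then
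\[
\EE_\theta\det\Bigl(I+\frac tH\sum_{j=1}^Hz_jz_j^\top\Bigr)^{-1/2}\le3e^{-2M}.
\]
\end{lemma}
\begin{proof}
Take $\lambda\ge16/c_1^2$, and then $c_2\le1/\lambda$ small. Condition on a $\phi^{(L-1)}$ as in Lemma \ref{bilip}, so that the $z_j$ are independent. Let $\Gamma_j=I+\frac tH\sum_{l\le j}z_lz_l^\top$.

If $\log\det\Gamma_{j-1}<4M$, the inequality of arithmetic and geometric means gives $\tr\Gamma_{j-1}^{-1}\ge e^{-4}M$. By Lemma \ref{unit}, with conditional probability at least $c_1$,
\[
\log\frac{\det\Gamma_j}{\det\Gamma_{j-1}}=\log\Bigl(1+\frac tHz_j^\top\Gamma_{j-1}^{-1}z_j\Bigr)\ge\frac{c_1\lambda M}{2H}.
\]
Call step $j$ a success if this holds or if $\log\det\Gamma_{j-1}\ge4M$. By Azuma's inequality there are at least $c_1H/2$ successes, except with probability $e^{-cH}$. In that case $\log\det\Gamma_H\ge4M$. The expectation in the lemma is therefore at most $e^{-2M}+2e^{-cH}\le3e^{-2M}$.
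\end{proof}

The next three lemmas give the upper bound for wide networks. The first is a regularized form of volume sampling; formulas of this kind appear in \cite{DW,BBC}.

\begin{lemma}\label{volume}
Let $\psi_j=\psi(\zeta_j)$, $j\le m$, be square-integrable elements of a separable Hilbert space, where the $\zeta_j$ are independent and identically distributed. Put $K=\EE[\psi_1\otimes\psi_1]$ and $\hat K=\frac1m\sum_j\psi_j\otimes\psi_j$. Let $\tilde\PP$ have density proportional to $\det(I+t\hat K)$.
\begin{enumerate}
\item[(a)] If $m\ge2N_t(K)$, then $\tilde\EE A_t(\hat K,f)\le2A_t(K,f)$ for every $f$.
\item[(b)] If $u\ge0$ and $u\le B$ on $\{\psi\ne0\}$, then $\tilde\EE u(\zeta_j)\le\max\{B,\EE u(\zeta_j)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\det(I+t\hat K)=\sum_{J\subset\{1,\dots,m\}}(t/m)^{|J|}\det(\langle\psi_j,\psi_l\rangle)_{j,l\in J}$. So $\tilde\PP$ is a mixture of laws under which $\psi_j\ne0$ for $j\in J$, while the other $\zeta_j$ keep their original law. This proves (b).

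Let $c_p=\prod_{l=0}^{p-1}(1-l/m)$. Let $\lambda_i$ be the eigenvalues of $tK$ in an orthonormal eigenbasis, and write $\lambda^\Gamma=\prod_{i\in\Gamma}\lambda_i$ for finite sets $\Gamma$. By the Cauchy--Binet formula and independence, a Gram determinant of size $p$ has mean $p!\,t^{-p}\sum_{|\Gamma|=p}\lambda^\Gamma$. Writing $[z^p]$ for the coefficient of $z^p$, we obtain
\begin{equation}\label{eq:CB}
\EE\det(I+t\hat K)=\sum_pc_p\,[z^p]\det(I+ztK)=\sum_\Gamma c_{|\Gamma|}\lambda^\Gamma .
\end{equation}
Let $v$ be a unit vector and $\Pi$ the projection onto $v^\perp$. Cramer's rule states that $\det(I+B)\langle v,(I+B)^{-1}v\rangle=\det(I+\Pi B\Pi)$ for positive trace-class $B$. Use this with $B=t\hat K$, apply \eqref{eq:CB} to the $\Pi\psi_j$, and use it again with $B=ztK$. The result is
\[
\tilde\EE\langle v,(I+t\hat K)^{-1}v\rangle
=\sum_iv_i^2\,\frac{\sum_{\Gamma\not\ni i}c_{|\Gamma|}\lambda^\Gamma}{\sum_{\Gamma\not\ni i}(c_{|\Gamma|}+\lambda_ic_{|\Gamma|+1})\lambda^\Gamma}
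=\sum_i\frac{v_i^2}{1+\lambda_i(1-p_i/m)},
\]
where $p_i$ is the mean of $|\Gamma|$ under the weights $c_{|\Gamma|}\lambda^\Gamma$ on $\{\Gamma\not\ni i\}$. Under the weights $\lambda^\Gamma$ this mean is $\sum_{l\ne i}\lambda_l/(1+\lambda_l)\le N_t(K)$. Since $c_p$ is nonincreasing, $p_i\le N_t(K)\le m/2$. This proves (a).
\end{proof}

The following use of the Radon transform is known; compare \cite{Bach,MSX,YZ}.

\begin{lemma}\label{radon}
Let $k,\kappa\ge1$ be integers and $t=\kappa^{r+2k+1}$. Work in $L^2$ of a bounded density on $[-1,1]^r$. Let $\psi(x)=\sigma(\omega\cdot x-\tau)^k$, where $\omega$ is uniform on the unit sphere and $\tau$ is independent and uniform on $|\tau|\le\sqrt r+1$. Put $K=\EE[\psi\otimes\psi]$.
\begin{enumerate}
\item[(a)] If $g$ is $s$-smooth and $s<k+(r+1)/2$, then $A_t(K,g)\lesssim\kappa^{r+2k+1-2s}$.
\item[(b)] Every $\psi$ is within squared distance $O(\kappa^{-2k-1})$ of the piecewise polynomials of degree $k$ on the grid of side $1/\kappa$. Moreover $N_t(K)\lesssim\kappa^r$.
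\end{enumerate}
\end{lemma}
\begin{proof}
(a) Removing the frequencies $|\xi|>\kappa$ from $g$ causes a squared error $O(\kappa^{-2s})$. In polar coordinates, the remaining function is $\EE_\omega g_\omega(\omega\cdot x)$, where
\[
g_\omega(y)=C_r\int_{-\kappa}^\kappa|a|^{r-1}\hat g(a\omega)e^{\mathrm iay}\,da.
\]
By Plancherel's theorem and a dyadic summation of \eqref{eq:smooth}, the Sobolev norms of order $k+1$ satisfy
\[
\EE_\omega\|g_\omega\|_{W^{k+1,2}}^2\lesssim\int_{|\xi|\le\kappa}(1+|\xi|)^{r+2k+1}|\hat g(\xi)|^2d\xi\lesssim\kappa^{r+2k+1-2s}.
\]
Let $\chi$ be smooth, equal to one on $|y|\le\sqrt r$, and supported in $|y|<\sqrt r+1$. Taylor's formula gives $(\chi g_\omega)(y)=\frac1{k!}\int(\chi g_\omega)^{(k+1)}(\tau)\sigma(y-\tau)^kd\tau$. Now use \eqref{eq:ridge}, with $\alpha$ a constant multiple of $(\chi g_\omega)^{(k+1)}(\tau)$.

(b) The function $\psi$ is a polynomial on all but $O(\kappa^{r-1})$ cells, and on those it is $O(\kappa^{-k})$. If $\Pi$ projects onto the piecewise polynomials, then $N_t(K)\le\operatorname{rank}\Pi+t\,\EE\|\psi-\Pi\psi\|^2\lesssim\kappa^r$.
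\end{proof}

\begin{lemma}\label{wide}
Let $f$ be $3/2$-smooth. There is $C_0\ge1$ such that $H\ge C_0n^{d/(d+3)}$ implies $\FF_n\lesssim n^{d/(d+3)}$.
\end{lemma}
\begin{proof}
Let $\kappa=2^J$ be the least power of two with $\kappa^{d+3}\ge n$, and let $M=\kappa^d$. Let $\Pi_i$ be the projection in $L^2(q)$ onto the functions that are affine on each dyadic cube of side $2^{-i}$. Define the roughness
\[
\cR(g)=\|g\|^2+\kappa^{-1}\sum_{i=0}^J16^i\|g-\Pi_ig\|^2,
\]
and let $\cR(\phi)=\sum_j\cR(\phi_j)$ for vector-valued $\phi$.

\emph{Step 1: roughness controls the determinant.} Suppose $K=K_\phi$ with $\cR(\phi)\lesssim1$, or $K=\EE[\psi\otimes\psi]$ with $\EE\cR(\psi)\lesssim1$. Apply Fischer's determinant inequality to the blocks $\Pi_0$, $\Pi_{i+1}-\Pi_i$ for $i<J$, and $I-\Pi_J$. The block $\Pi_{i+1}-\Pi_i$ has rank $O(2^{id})$, and the trace of $K$ on it is $O(\kappa16^{-i})$. By concavity of the logarithm,
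\begin{equation}\label{eq:logdet}
D_n(K)\lesssim\log(1+n)+\sum_{i<J}2^{id}\log\bigl(1+C2^{(J-i)(d+4)}\bigr)+n\kappa^{-3}\lesssim M.
\end{equation}

\emph{Step 2: one unit.} Call $\phi^{(\ell)}$ \emph{good} if its Lipschitz constant, its roughness, and $A_n(K_{\phi^{(\ell)}},f)/M$ are all at most $C_\ell$. The constants $C_1,\dots,C_L$ are chosen in turn, and $C_0$ is chosen last. Let $\ell=1$, or let $\ell\ge2$ and condition on a good $\phi^{(\ell-1)}$. Put $\phi=\phi^{(\ell-1)}$, and let $h=w\cdot\phi+b$ be the input of one unit in layer $\ell$.

Let $o$ be the oscillation of $h$ on a cube of side $2^{-i}$. If $h$ has no zero on the cube, then $\sigma(h)$ equals $h$ or $0$ there. Otherwise $|\sigma(h)|\le o$ there, and given $w$ this case has probability at most $o$. By (G2),
\[
\EE\|\sigma(h)-\Pi_i\sigma(h)\|^2\le\sum_j\|\phi_j-\Pi_i\phi_j\|^2+C8^{-i}.
\]
Hence $\EE\cR(\sigma(h))\lesssim1$.

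We claim that there is an event $E$ for $(w,b)$ on which $\cR(\sigma(h))\lesssim1$, and such that
\begin{equation}\label{eq:claim}
\psi=\sqrt2\,1_E\,\sigma(h),\quad K=\EE[\psi\otimes\psi]\qquad\text{satisfy}\qquad A_n(K,f)\lesssim M.
\end{equation}
For $\ell=1$, take $E=\{1\le|w|\le2,\ |b|\le(\sqrt d+1)|w|\}$. On $E$ the pair $(w/|w|,-b/|w|)$ has a density bounded below. So $K$ dominates a constant multiple of the operator in Lemma \ref{radon} with $r=d$ and $k=1$. Parts (a) and (b) of that lemma give the claim.

For $\ell\ge2$, take $E=\{\cR(\sigma(h))+\cR(\sigma(-h))\le C\}$, with $C$ so large that $\PP(E^c)\le1/12$. The event is symmetric and $\sigma(h)=(h+|h|)/2$. The cross terms therefore vanish, and $K\succeq\frac12\EE[1_Eh\otimes h]$. A centered Gaussian variable $Z$ satisfies $\EE[1_{E^c}Z^2]\le\sqrt{3\PP(E^c)}\,\EE Z^2\le\frac12\EE Z^2$. Thus $K\succeq\frac14K_\phi$, and \eqref{eq:claim} follows because $\phi$ is good.

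\emph{Step 3: one layer.} By \eqref{eq:logdet}, $N_n(K)\lesssim M$. For large $C_0$ we may apply Lemma \ref{volume} to the $H$ units of layer $\ell$, with $t=n$. Since $K_{\phi^{(\ell)}}\succeq\hat K$, it gives
\[
\tilde\EE A_n(K_{\phi^{(\ell)}},f)\lesssim M,\qquad\tilde\EE\cR(\phi^{(\ell)})\lesssim1.
\]
With $\tilde\PP$-probability at least $1/2$, both quantities are at most four times their means. On that event, \eqref{eq:logdet} gives $d\tilde\PP/d\PP\le\det(I+n\hat K)\le e^{CM}$. The event thus has prior probability at least $\frac12e^{-CM}$. By (G1), the Lipschitz bound fails with probability at most $e^{-H}\le\frac14e^{-CM}$. Hence $\phi^{(\ell)}$ is good with conditional probability at least $\frac14e^{-CM}$.

\emph{Step 4: the output.} By induction, $\phi^{(L)}$ is good with probability at least $e^{-CM}$. Let $K'=K_{\phi^{(L)}}+1\otimes1$. The average of $\exp(-\frac n2\|f_\theta-f\|^2)$ over the output layer is $\exp(-\frac12D_n(K')-\frac12A_n(K',f))$. For good $\phi^{(L)}$ this is at least $e^{-CM}$, by \eqref{eq:logdet}. Lemma \ref{mass} completes the proof.
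\end{proof}

The last three lemmas give the upper bound for narrower networks.

\medskip\noindent\textbf{Definition.} A \emph{homogeneous network} with $L$ hidden layers is a map
\[
g(x)=B_{L+1}\sigma(B_L\cdots\sigma(B_1\tilde x)),\qquad\tilde x=(x,1).
\]
Its \emph{size} $p$ is the total number of matrix entries, zeros included. Its \emph{norm} $\nu$ is the product of the Frobenius norms $\|B_\ell\|_F$.

\medskip
The norm is submultiplicative under composition. A bounded number of networks of equal, bounded depth can be placed side by side with norm $O(\max\nu)$, if we first rescale each so that its matrices have equal norms. The identity $y=\sigma(y)-\sigma(-y)$ adds a layer at the cost of a constant factor, provided the number of outputs is bounded.

The next proof switches off redundant units, as in \cite{NW}, and keeps track of what this costs.

\begin{lemma}\label{embed}
Let $g$ be a homogeneous network with $L$ hidden layers, all of width less than $H$. Put $T=\max\{H,(H^L\nu^2)^{1/(L+1)}\}$. Then for $n\ge2$,
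\[
\FF_n\lesssim n\|g-f\|^2+T+p\log(nT).
\]
\end{lemma}
\begin{proof}
Rescale the matrices so that $\|B_\ell\|_F^2\le T$ and $g=(2/H)^{L/2}B_{L+1}\sigma(\cdots\sigma(B_1\tilde x))$. Place them in the learning machine. Add one \emph{constant unit} to each hidden layer. The first has bias $\sqrt T$, and each later one has weight $\sqrt T$ from the previous one. Call these units, those of $g$, the inputs and the output \emph{active}. Set to zero the remaining weights between active units and the remaining biases of active units. This specifies $O(p)$ active parameters, of squared norm $O(T)$.

Let $a=\sqrt{2T/H}\ge1$. In the network of active units, $\phi^{(\ell)}$ has supremum and Lipschitz constant $O(a^\ell)$, and its constant coordinate equals $a^\ell$. Now move each active parameter by at most $c(nT)^{-C}$. Near the specified point all layers are $O(T^L)$-Lipschitz in the parameters, and $p\lesssim T^2$. So the two upper bounds persist, the constant coordinate stays above $a^\ell/2$, and the output moves by at most $n^{-1/2}$. This box has prior probability at least $\exp(-CT-Cp\log(nT))$.

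Fix a point of the box, and consider an inactive unit in layer $\ell\ge2$. Its bias and its input from the active units other than the constant unit have a sum whose supremum is $O(a^{\ell-1})$ with probability at least $1/2$, by (G2). With a fixed positive probability, its weight from the constant unit is negative enough to make the total negative on all of $[0,1]^d$. In the first layer the bias plays this role. These events are independent, so they all occur with probability at least $c^{LH}$. By induction on $\ell$, every inactive unit is then zero, whatever its outgoing weights. Lemma \ref{mass} gives the result.
\end{proof}

The following is Yarotsky's sawtooth construction \cite{Yarotsky}, in the wide form of \cite{LSYZ}, rescaled so that its norm is bounded.

\begin{lemma}\label{poly}
Fix a polynomial on a cube and an integer $J$. For every $m\ge1$, the polynomial is approximated uniformly within $O(m^{-J})$ by a homogeneous network of depth $O(1)$, width $O(m)$ and norm $O(1)$.
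\end{lemma}
\begin{proof}
On $[0,1]$, let $Q(t)=t(1-t)$ and
\[
I_m(t)=\Bigl(1-\frac1m\Bigr)t-\frac2m\sum_{j=1}^{m-1}\sigma\Bigl(t-\frac jm\Bigr),\qquad
T_m(t)=mt+2m\sum_{j=1}^{m-1}(-1)^j\sigma\Bigl(t-\frac jm\Bigr).
\]
Then $I_m$ interpolates $Q$, the zigzag $T_m$ takes values in $[0,1]$, and $Q=I_m+m^{-2}Q\circ T_m$. For $0\le t\le v$ and $a\ge0$, the map
\[
(t,v,a)\mapsto\bigl(m^{-2}vT_m(t/v),\ m^{-2}v,\ a+vI_m(t/v)\bigr)
\]
preserves $a+vQ(t/v)$. It is computed by one hidden layer. The units $\sigma(t),\sigma(v),\sigma(a)$ have bounded outgoing weights, and the units $m^{-1/2}\sigma(t-jv/m)$ have outgoing weights $O(m^{-1/2})$. So its norm is $O(1)$. Starting from $(t,1,0)$ and iterating $J$ times gives $Q(t)$ within $m^{-2J}$. Every fixed polynomial is obtained from a bounded number of squarings and affine maps.
\end{proof}

Two-scale constructions with width equal to the square root of the size appear in \cite{KL,LSYZ}. We need all intermediate widths, together with a bound on the norm.

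\begin{lemma}\label{approx}
Let $s\ge3/2$ and $2\le r\le d$. There is $L_0(s,r)\ge4$ with the following property. For $L\ge L_0$, $f\in\mathcal C(s,r)$ and integers $1\le\rho\le\kappa$, some homogeneous network $g$ with $L$ hidden layers satisfies
\[
\text{width}\lesssim\kappa^r,\qquad p\lesssim(\kappa\rho)^r,\qquad\nu^2\lesssim\kappa^r\rho^{5r},\qquad\|g-f\|^2\lesssim(\kappa\rho)^{-2s}.
\]
If $\rho=1$ and $s<(r+3)/2$, this also holds for $L=1$.
\end{lemma}
\begin{proof}
The vector $z=(\frac12,\dots,\frac12)+Ux/(2\sqrt d)$ lies in $[0,1]^r$ and has a bounded density. Write $f(x)=f_1(z)$, where $\|f_1\|_{C^s}\lesssim1$. Choose an integer $k\ge1$ with
\[
k+\tfrac12\le s<k+\tfrac{r+1}2.
\]
Since $r\ge2$, we can take $k=\lfloor s-\frac12\rfloor$. For the last assertion we take $k=1$.

\emph{Step 1: shared units.} Let $g_1,\dots,g_N$ be $s$-smooth on $[-1,1]^r$. Apply Lemma \ref{volume}(a) to the features of Lemma \ref{radon}, with $m\asymp\kappa^r$, and sum over the $g_j$. By \eqref{eq:ridge}, there is a single family $(\omega_l,\tau_l)_{l\le m}$ and there are vectors $a_j\in\RR^m$ such that the functions $\tilde g_j(u)=m^{-1/2}\sum_la_{jl}\sigma(\omega_l\cdot u-\tau_l)^k$ satisfy
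\begin{equation}\label{eq:shared}
\sum_j\int_{[-1,1]^r}(\tilde g_j-g_j)^2\lesssim N\kappa^{-2s},\qquad\sum_j|a_j|^2\lesssim N\kappa^{r+2k+1-2s}\le N\kappa^r.
\end{equation}
With $k=N=1$ and $g_1=f_1$, this proves the assertion for $L=1$.

\emph{Step 2: localization.} For $j\in\{0,\dots,\rho\}^r$, write $f_1((j+u)/\rho)=\pi_j(u)+\rho^{-s}g_j(u)$, where $\pi_j$ is the Taylor polynomial of degree $\lceil s\rceil-1$. Its coefficients are bounded, and $g_j$ is bounded in $C^s([-2,2]^r)$. Apply Step 1. The functions $\Lambda_j(z)=\prod_i\sigma(1-|\rho z_i-j_i|)$ form a partition of unity on $[0,1]^r$. By convexity and \eqref{eq:shared},
\[
\tilde f=\sum_j\Lambda_j(z)\,(\pi_j+\rho^{-s}\tilde g_j)(\rho z-j)\qquad\text{satisfies}\qquad\|\tilde f-f\|^2\lesssim(\kappa\rho)^{-2s}.
\]
Since $\sigma(y)^k=y^{k-1}\sigma(y)$, we can write
\[
(\pi_j+\rho^{-s}\tilde g_j)(u)=V\sum_{|\alpha|\le s}u^\alpha\Psi_{j\alpha}(u),\qquad V=C(\kappa\rho)^{r/2}.
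\]
Here $\Psi_{j\alpha}$ is a linear combination of $1$ and the units $m^{-1/2}\sigma(\omega_l\cdot u-\tau_l)$. For large $C$, its coefficient vector has norm at most one, and $|\Psi_{j\alpha}|\le1$ on $[-1,1]^r$.

\emph{Step 3: selecting the cell.} Give $j$ the color $v=j\bmod4\in\{0,1,2,3\}^r$. Let $u_{v,i}\in[-1,1]$ be the triangular wave of period four in $\rho z_i$ that equals $\rho z_i-l$ whenever $l\equiv v_i$ and $|\rho z_i-l|\le1$. Put
\[
\chi_{v,i}=\sum_{l\equiv v_i}\sigma(1-|\rho z_i-l|),\qquad\Delta_j=\sum_i\sigma(|\rho z_i-j_i|-1),
\]
\[
\Xi_{v\alpha}=\sum_{j\equiv v}\bigl[\sigma(\Psi_{j\alpha}(u_v)-\Delta_j)-\sigma(-\Psi_{j\alpha}(u_v)-\Delta_j)\bigr].
\]
At most one $j$ of each color has $\Delta_j<1$, and $\Delta_j=0$ on the support of $\Lambda_j$. Hence $|\Xi_{v\alpha}|\le1$, and $\Xi_{v\alpha}=\Psi_{j\alpha}(\rho z-j)$ on that support. Therefore
\begin{equation}\label{eq:glue}
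\tilde f=V\sum_{v,\alpha}\Bigl(\prod_i\chi_{v,i}\Bigr)u_v^\alpha\,\Xi_{v\alpha}.
\end{equation}
This is $V$ times a fixed polynomial in a bounded number of signals, each with values in $[-1,1]$.

\emph{Step 4: counting.} The signals are computed by three hidden layers.
\begin{itemize}
\item The first consists of $1$ and the units $\sigma(\pm(\rho z_i-l))$, $-1\le l\le\rho+1$. It has width $O(\rho)$, and $\|B_1\|_F^2\lesssim\rho^3$.
\item The second copies the first and adds the units $m^{-1/2}\sigma(\omega_l\cdot u_v-\tau_l)$. It has width $O(\kappa^r)$, and $\|B_2\|_F^2\lesssim\rho$.
\item The third copies the first again and adds the units in $\Xi_{v\alpha}$. It has width $O(\rho^r)$, and $\|B_3\|_F^2\lesssim\rho^r$.
\end{itemize}
The matrix that reads off the signals and the constant $1$ has squared norm $O(\rho^r)$. Apply Lemma \ref{poly} to the polynomial in \eqref{eq:glue}, with width $O((\kappa\rho)^{r/2})$ and with $J$ so large that $V$ times the error is $O((\kappa\rho)^{-s})$. Then add identity layers to reach depth $L$. Since $\rho\le\kappa$, all widths are $O(\kappa^r)$ and all products of consecutive widths are $O((\kappa\rho)^r)$. Finally, $\nu^2\lesssim V^2\rho^{4+2r}\lesssim\kappa^r\rho^{5r}$.
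\end{proof}

\section{Proof of Main Theorem}

\begin{proof}[Proof of part (1)]
Condition on $X^n$. Let $W\in\RR^M$ be a linear statistic of $Y^n$ whose true law is Gaussian with identity covariance. If its density under $p(\cdot|X^n)$ is at most $(2\pi)^{-M/2}B$, the data processing inequality gives
\begin{equation}\label{eq:dp}
D_{\rm KL}\bigl(N(f(X^n),I)\,\|\,p(\cdot|X^n)\bigr)\ge-\log B-M/2.
\end{equation}
First take $W=n^{-1/2}\sum_iY_i$. The output bias gives $B\le(1+n)^{-1/2}$. By \eqref{eq:KL}, $\FF_n\ge\frac12\log(1+n)-\frac12\gtrsim\log n$. We may therefore assume that $\Omega$ is large.

Let $m=\lfloor c\,\Omega^{1/d}\rfloor$ with $c$ small, and let $M=m^d$ and $t=\lambda m^3$. Then $M\le c_2H$, and the expected number of inputs in each cube $Q_i$ is at least $2t$. By Chernoff's bound, with probability at least $1-Me^{-t/4}\ge1/2$, every $Q_i$ contains at least $t$ inputs. Select $t$ of them in each cube. Let $\mu_i$ be their empirical measure, and let $W_i$ be $t^{-1/2}$ times the sum of their outputs.

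Under the model, given the hidden layers, $W$ is Gaussian with covariance at least $I+\frac tH\sum_jz_jz_j^\top$. By Lemma \ref{det} we can take $B=3e^{-2M}$, so the right side of \eqref{eq:dp} is at least $M$. For the other inputs the divergence is nonnegative. Hence $\FF_n\ge M/2\gtrsim\Omega$.
\end{proof}

\begin{proof}[Proof of part (2)]
If $H\ge C_0n^{d/(d+3)}$, use Lemma \ref{wide}. Otherwise $H\lesssim\Omega$. Adding one unit per layer for the biases, and identity layers if necessary, turns $f$ into a homogeneous network with $L$ hidden layers of width at most $H^*+1$. Its size and norm are constants. Lemma \ref{embed} gives $\FF_n\lesssim H+\log n$. The lower bound is part (1).
\end{proof}

\begin{proof}[Proof of the upper bound in part (3)]
By Lemma \ref{wide} we may assume $H\lesssim\Omega$. Lemma \ref{mass} and Jensen's inequality give $\FF_n\lesssim n$, so we may also assume that $H$ is large. Put
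\[
\kappa_*=(n/\log n)^{\frac1{2s+r}},\qquad\kappa=\lfloor\min\{\kappa_*,cH^{1/r}\}\rfloor,\qquad\rho=\lfloor\min\{\kappa,\kappa_*/\kappa\}\rfloor,
\]
except that $\rho=1$ when $L=1$. Then $\kappa\rho\asymp\min\{\kappa_*,P^{1/r}\}$. For small $c$, the network of Lemma \ref{approx} has width less than $H$, and $H^L\nu^2\lesssim H^{L+1}\rho^{5r}$. Since $L\ge4$ or $\rho=1$, we get $T\lesssim H\rho^r$. If $\rho>1$, then $H\asymp\kappa^r$. So in all cases $T\lesssim H+\kappa_*^r$. Lemma \ref{embed} gives
\[
\FF_n\lesssim nP^{-2s/r}+n\kappa_*^{-2s}+H+\kappa_*^r\log n,
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of the lower bound in part (3)]
Part (1) gives the term $\Omega$, and it allows us to assume that $n$ is large. For the other two terms we use the classical family of bump functions; compare \cite{YB}.

Divide $[0,1]^r$ into $M=m^r$ equal cubes. On each, place a smooth bump equal to one on the concentric cube of half the side. For $\eta\in\{\pm1\}^M$, let $f_\eta$ be the sum of these bumps with coefficients $\delta\eta_i$, regarded as a function of the first $r$ coordinates. With $\delta=cm^{-s}$, it lies in $\mathcal C(s,r)$.

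Suppose $m\le m_*:=c'n^{1/(2s+r)}$. By Chernoff's bound, with probability at least $1/2$ every inner cube receives at least $t$ inputs, where $t\asymp n/M$. For small $c'$ we have $t\delta^2\ge4$. Fix such inputs, retain $t$ in each inner cube, and draw $\eta$ uniformly.

\emph{The estimation term.} The average over $\eta$ of the divergence in \eqref{eq:KL} is at least the mutual information between $\eta$ and $Y^n$. The normalized sums of the outputs in the inner cubes are independent with laws $N(\sqrt t\,\delta\eta_i,1)$, so this information is at least $cM$. Taking $m=\lfloor m_*\rfloor$ gives $\sup_f\FF_n\gtrsim n^{r/(2s+r)}$.

\emph{The approximation term.} We may assume $P\le n$, since otherwise the estimation term is larger. ReLU networks of fixed depth with $P$ parameters have VC dimension $O(P\log P)$ \cite{BHLM}. By Sauer's lemma, the functions $f_\theta$ have at most $e^V$ sign patterns on the retained inputs, where $V=CP\log^2n\ge2$. Let $m$ be the least integer with $M\ge16V$. If $m>m_*$, the estimation term again dominates. So let $m\le m_*$.

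By Hoeffding's inequality, a fixed pattern disagrees with the sign of $f_\eta$ at fewer than $tM/4$ retained inputs with probability at most $e^{-M/8}$. Thus for at least half of all $\eta$, every pattern has a disagreement set $\Gamma$ with $|\Gamma|\ge tM/4$. For such $\eta$, let $E$ be the event that
\[
\sum_{l\in\Gamma}\operatorname{sign}(f_\eta(X_l))\,Y_l\ge\delta|\Gamma|/2\qquad\text{for all these sets }\Gamma .
\]
Its true probability is at least $1-e^{V-\delta^2tM/32}\ge1/2$. Under any $\theta$ its probability is at most $e^{-\delta^2tM/32}$, because the summands have nonpositive means on the set $\Gamma$ that belongs to $\theta$. The same bound holds under the mixture $p(\cdot|X^n)$. By data processing, the divergence is at least
\[
\delta^2tM/64-\log2\gtrsim nm^{-2s}\asymp n(P\log^2n)^{-2s/r}.
\]
Averaging over $\eta$ and $X^n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
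We compare prior mass with the marginal likelihood, as in \cite{Castillo}. In Lemma \ref{det}, let $\mu_i$ be $q$ conditioned on $Q_i$. Integration over the output layer gives
\[
\EE_\theta\exp\bigl(-\tfrac t2|\mu(f_\theta-f)|^2\bigr)\le3e^{-2M}.
\]
Since $t|\mu(g)|^2\lesssim m^3M\|g\|^2$, the set $E=\{\|f_\theta-f\|^2\le cm^{-3}\}$ has prior mass at most $3e^{-M}$.

Let $Z'$ be $Z_n$ divided by the true likelihood. Then $\EE Z'=1$ and $\EE[-\log Z']=\FF_n$. By Markov's inequality, $-\log Z'\le8(\FF_n+1)$ with probability at least $7/8$. The contribution of $E$ to $Z'$ has mean equal to the prior mass of $E$. So the expected posterior probability of $E$ is at most $\frac18+3\exp(8\FF_n+8-M)$. By Lemma \ref{wide}, this is at most $1/2$ when $m$ is a large constant multiple of $n^{1/(d+3)}$. The condition $M\le c_2H$ holds for large $C$.
\end{proof}

\section{Discussion}

\subsection{How much overparametrization is harmless}

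Let $M_*=n^{r/(2s+r)}$. The proof of the estimation term applies to every method of prediction, so no method has worst-case cumulative error of smaller order than $M_*$ on $\mathcal C(s,r)$. Suppose that $s>3/2$ or $r<d$, and ignore logarithmic factors. By part (3), a network of depth at least $L_0$ attains this order if and only if
\[
\sqrt{M_*}\lesssim H\lesssim M_*,\qquad\text{that is,}\qquad M_*\lesssim P\lesssim M_*^2.
\]
When $r>2s$, this range includes networks with far more parameters than observations. Inside the range, the rate does not depend on the ambient dimension. Above it, the excess free energy grows like $H$ until it reaches $n^{d/(d+3)}$, where the benefit of smoothness and of a small $r$ is lost.

For one hidden layer and $s<(r+3)/2$, the range shrinks to the single order $H\approx M_*$. In this sense the tolerance of overparametrization comes from depth.

\subsection{Free energy and generalization error}

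Let $f$ be realizable. Taking $n\asymp H^{(d+3)/d}$ in part (1) shows that, for our model and large $H$, the constant in a bound of the form \eqref{eq:NW} is at least $cH$. By part (2) and \eqref{eq:KL}, there is a constant $C$ such that the mean of $\EE[G_i]$ over $n\le i<Cn$ has order $n^{-3/(d+3)}$ as long as $Cn\le H^{(d+3)/d}$. All later errors up to sample size $n$ add up to only $O(H+\log n)$. The change from Gaussian process behavior to singular learning thus takes place at $n\asymp H^{(d+3)/d}$.

The main theorem concerns cumulative error. The cost $H$ may be paid only once, so the theorem does not imply $\EE[G_n]\gtrsim H/n$ after this change.

\subsection{Remaining cases}

We have not treated $d=1$, smoothness $s<3/2$, or the depths between $1$ and $L_0$ in part (3). The logarithmic factors in the first two terms of part (3) do not match. We have also not tracked the dependence of the constants on $L$ and $d$.

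\section{Conclusion}

We obtained two-sided bounds on the Bayesian free energy of deep ReLU networks that hold jointly in the width and the sample size. Under the standard Gaussian prior, overparametrization costs $\min\{H,n^{d/(d+3)}\}$. No data-generating function avoids this cost. Realizable functions pay only $\log n$ in addition, and H\"older classes of smoothness at least $3/2$ pay only the usual approximation and estimation terms, up to logarithmic factors.

\end{document}
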